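# The Complexity of Stochastic Rising Rested Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rising rested bandit, the expected reward of each arm is a non-decreasing concave function of its number of pulls. We determine which regret guarantees are achievable in this model. For any nested convex classes of payoff functions that contain the stationary arms, and any regret target for each class, an explicit formula decides whether one policy can meet all the targets, up to the square root of a logarithm. A single algorithm, `Sunk-UCB`, attains the formula. We derive four consequences. We find the minimax regret under a bound on the cumulative increment, which can be polynomially smaller than the known upper bound. Without such a bound, we reduce the noise term of `R-ed-UCB` from $K(\sigma T)^{2/3}$ to the optimal $K^{1/3}(\sigma T)^{2/3}$. For increments decaying at an unknown polynomial rate, we identify all attainable regret exponents. Finally, arbitrary mixtures of exponential learning curves have minimax regret $\Theta(T\log\log T/\log T)$.

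## 1. Introduction

Suppose that $T$ training steps must be divided among $K$ learning algorithms, each of which improves only while it is trained. This online model selection problem is a *rested* Multi-Armed Bandit (MAB). It is called *rising* when the expected rewards (payoffs) are non-decreasing and concave in the number of pulls (Heidari et al., 2016). Two difficulties distinguish it from a stationary MAB. The value of an arm depends on payoffs that have not yet been reached, so the learner must extrapolate. Also, pulls spent on an abandoned arm are a lost investment, so even identical arms can cause linear regret.

Metelli et al. (2022) introduced the stochastic nonparametric version of the problem. With noise level $\sigma$, their algorithm `R-ed-UCB` has regret

$$\widetilde{\mathcal O}\Big(K+K(\sigma T)^{2/3}+KT^q\,\Upsilon_{\boldsymbol\mu}(\lceil T/K\rceil,q)\Big)\tag{1}$$

for every $q\in[0,1]$, where the *cumulative increment* $\Upsilon_{\boldsymbol\mu}$ measures how slowly the payoffs level off. They left open the complexity of the learning problem. Later work gave lower bounds for particular two-armed families (Fiandri et al., 2024) and settled the case of linear payoffs (Amichay and Mansour, 2025). This paper addresses the general question: given what is known about the learning curves, what regret is achievable, and what does it cost to know less?

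**Original Contribution** We answer this question for convex classes of curves, for all $K$, $T$ and $\sigma$. In detail:

- we characterize the regret targets that can be met simultaneously over nested convex classes (Theorem 4.1), and hence the minimax regret of each class;
- we design `Sunk-UCB`, an optimistic algorithm that becomes reluctant to change arm as its investment grows, and prove that it attains the characterization;
- we find the minimax regret under a bound on $\Upsilon_{\boldsymbol\mu}$ (Theorem 5.1) and the optimal noise term in (1) (Theorem 5.2);
- we determine the price of adapting to an unknown decay rate (Theorem 5.3): the exponents of `R-ed-UCB` are not minimax at any rate, but cannot be improved at one rate without loss at another;
- we find the minimax regret for polynomial payoffs of any degree and for mixtures of exponentials (Theorems 5.5 and 5.6).

## 2. Related Works

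**Rising Bandits** Heidari et al. (2016) studied deterministic payoffs and showed that a constant policy is optimal. To our knowledge, (1) is the best known bound in terms of the cumulative increment. Fiandri et al. (2024) proved that concavity alone does not allow sublinear regret. They also proved an $\Omega(T^{2/3})$ bound for a two-armed family, and an $\Omega(T^q)$ bound on the worst ratio of regret to $\Upsilon_{\boldsymbol\mu}(T,q)$. Neither family is constrained by an upper bound on $\Upsilon_{\boldsymbol\mu}$, so these results are consistent with Theorem 5.1. Fiandri et al. (2025) gave gap-dependent bounds for Thompson sampling.

The closest work is that of Amichay and Mansour (2025), who obtained $\widetilde\Theta(K^{3/5}T^{4/5})$ for linear payoffs. They observed that exploring identical rising arms is costly, and they stop exploration at a preset time. Our lower bound builds on their observation.

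Other objectives include best-arm identification (Cella et al., 2021; Mussi et al., 2024) and competitive ratios (Blum and Ravichandran, 2025). Li (2026) studies adaptation for competitive ratios under multiplicative noise. For the restless model, which we do not treat, see Migali et al. (2025).

**Estimation of Linear Functionals** A modulus of continuity governs the estimation of a linear functional over a convex class (Donoho and Liu, 1991; Donoho, 1994). Cai and Low (2004) used an ordered modulus between two classes to build adaptive confidence intervals. We take the modulus and the affine confidence bounds from these works. What is new is the link with regret, which requires a second quantity, the warm-up cost, and a rule for abandoning arms.

**Adaptation in Bandits** Lattimore (2015) described the regret trade-offs between arms, using indices with penalties. Locatelli and Carpentier (2018) and Hadiji (2019) showed that adaptation to smoothness has a polynomial cost in continuum-armed bandits. Our penalized index and our notion of attainable exponents follow these ideas.

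## 3. Problem Setting

Let $T\ge K\ge2$, $[n]=\{1,\dots,n\}$ and $H=\lfloor T/K\rfloor$. Thus $H\le T/2\le KH\le T$.

**Rising Bandits** A *rising curve* is a function $f:[T]\to[0,1]$ whose increments $\gamma_f(l)=f(l+1)-f(l)$ are non-negative and non-increasing. Its *value* is $v(f)=\frac1T\sum_{l\le T}f(l)$. An instance is a vector $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$ of rising curves. The $l$-th pull of arm $i$ returns $X_{i,l}=\mu_i(l)+\xi_{i,l}$, where the $\xi_{i,l}$ are independent, centered and $\sigma^2$-subgaussian. The learner knows $K$, $T$ and $\sigma\ge0$. Our lower bounds use Gaussian noise and allow randomized policies.

**Learning Problem** Write $v_i=v(\mu_i)$, $v^*=\max_iv_i$ and $\Delta_i=v^*-v_i$. It is optimal to pull an arm of value $v^*$ throughout. If a policy $\pi$ pulls arm $i$ a total of $N_i$ times, its regret is

$$R_{\boldsymbol\mu}(\pi,T)=Tv^*-\mathbb E\Big[\sum_{i\in[K]}\sum_{l\le N_i}\mu_i(l)\Big].$$

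For a class $\mathcal F$ of curves, $R_{\mathcal F}(\pi,T)$ is the supremum of the regret over $\boldsymbol\mu\in\mathcal F^K$ and over the noise laws. The minimax regret is $R^*_{\mathcal F}(T)=\inf_\pi R_{\mathcal F}(\pi,T)$.

**Definition 3.1.** A class of rising curves is *admissible* if it is compact and convex and contains all constant curves with values in $[0,1]$.

**Problem Characterization** The cumulative increment of Metelli et al. (2022) is $\Upsilon_{\boldsymbol\mu}(M,q)=\sum_{l<M}\max_i\gamma_{\mu_i}(l)^q$. We use two other quantities. The *extrapolation modulus* is

$$\omega_{\mathcal F,\mathcal G}(n,\delta)=\max\Big\{v(g)-v(f):\ f\in\mathcal F,\ g\in\mathcal G,\ \sum_{l<n}(g(l)-f(l))^2\le\delta^2\Big\}.$$

It measures how much better an arm of $\mathcal G$ can be than an arm of $\mathcal F$ that it resembles before the $n$-th pull. The *warm-up cost* is

$$W_f(n)=\sum_{l\le n}\big(f(T)-f(l)\big),\qquad W_{\mathcal F}(n)=\max_{f\in\mathcal F}W_f(n).$$

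For admissible classes, $W_{\mathcal F}(n)\le n$ and $\omega$ is non-increasing in $n$. Constant curves show that

$$\omega_{\mathcal F,\mathcal G}(1,\delta)=1,\qquad \min\{1,\delta/\sqrt n\}\le\omega_{\mathcal F,\mathcal G}(n,\delta)\le1.\tag{2}$$

## 4. Achievable Regret in Rising Rested Bandits

Fix admissible classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_m$ and targets $\tau_1,\dots,\tau_m>0$. We seek one policy whose regret on $\mathcal F_j$ is at most $\tau_j$ for every $j$. Write $\omega_{jk}=\omega_{\mathcal F_j,\mathcal F_k}$ and $W_j=W_{\mathcal F_j}$, and define

$$\Phi(\delta)=\max_{j\le k}\ \max_{n\in[H]}\ \min\left\{\frac{T\,\omega_{jk}(n,\delta)}{\tau_k},\ \frac{K\big(n\,\omega_{jk}(n,\delta)+W_j(n)\big)}{\tau_j}\right\}.\tag{3}$$

**Theorem 4.1 (Characterization).** *Let $\lambda=5\sqrt{\log(2mT)}$. Then*

$$\frac{\Phi(\sigma)}{80}\ \le\ \inf_\pi\max_{j\in[m]}\frac{R_{\mathcal F_j}(\pi,T)}{\tau_j}\ \le\ 50\,\Phi(\lambda\sigma)\ \le\ 50\,\lambda\,\Phi(\sigma).$$

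*The upper bound is attained by* `Sunk-UCB` *(Algorithm 1).*

The two terms in (3) describe a choice. A learner that does not try each arm $n$ times may overlook an arm of $\mathcal F_k$ that is better by $\omega_{jk}$. A learner that does try them pays, on $\mathcal F_j$, both the gaps and the warm-up costs. The theorem says that no other obstacle matters beyond the factor $\lambda$. For $\sigma=0$, the bounds match up to a universal constant. Taking $m=1$ gives the minimax regret.

**Corollary 4.2.** *For an admissible class $\mathcal F$, let*

$$\Psi(\delta)=\max_{n\in[H]}\min\Big\{T\omega_{\mathcal F,\mathcal F}(n,\delta),\ K\big(n\,\omega_{\mathcal F,\mathcal F}(n,\delta)+W_{\mathcal F}(n)\big)\Big\}.$$

*With $\lambda=5\sqrt{\log(2T)}$, we have $\Psi(\sigma)/80\le R^*_{\mathcal F}(T)\le50\Psi(\lambda\sigma)\le50\lambda\Psi(\sigma)$.*

### 4.1. Lower Bound

The lower bound rests on a statement about two curves, which needs no convexity.

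**Lemma 4.3.** *Let $f,g$ be rising curves with $\Delta=v(g)-v(f)>0$, and let $n\in[H]$ satisfy $\sum_{l<n}(g(l)-f(l))^2\le\sigma^2/4$. Let $u$ be the constant curve $v(f)+\Delta/2$, and set*

$$\boldsymbol\mu^A=(f,\dots,f),\qquad\boldsymbol\mu^B=(u,f,\dots,f).$$

*Call an instance an alternative if it arises from one of these by replacing one copy of $f$ with $g$. Under Gaussian noise, a policy with regret at most $T\Delta/40$ on every alternative satisfies*

$$R_{\boldsymbol\mu^A}(\pi,T)\ge KW_f(n)/30,\qquad R_{\boldsymbol\mu^B}(\pi,T)\ge Kn\Delta/6.$$

Convexity lets us average a pair that is hard to distinguish with a curve that is expensive to warm up. This is why $\omega$ and $W$ can be maximized separately in (3).

### 4.2. The Algorithm

**Exploration Index** Set $\delta=\lambda\sigma$. Inner products with $w\in\mathbb R^{n-1}$ use the first $n-1$ coordinates of a curve. For $\sigma>0$, $j,k\in[m]$ and $n\in[H]$, let $w_{jkn}$ minimize the convex function

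$$\psi(w)=\delta\|w\|_2+\max_{g\in\mathcal F_k}\{v(g)-\langle w,g\rangle\}-\min_{f\in\mathcal F_j}\{v(f)-\langle w,f\rangle\},$$

and put

$$A_{jkn}(y)=\langle w_{jkn},y\rangle+\max_{g\in\mathcal F_k}\{v(g)-\langle w_{jkn},g\rangle\}+\tfrac\delta2\|w_{jkn}\|_2 .$$

This is an upper confidence bound on the value that is valid on $\mathcal F_k$ and tight on $\mathcal F_j$. For $\sigma=0$, let $A_{jkn}(y)$ be the largest value of a curve in $\mathcal F_k$ that begins with $y$, or $-\infty$ if there is none. After $s\ge0$ pulls, arm $i$ has index

$$U_i(s)=\min_{1\le n\le\min\{s+1,H\}}\ \max_{k\in[m]}\Big\{\min_{j\in[m]}A_{jkn}(X_{i,1},\dots,X_{i,n-1})-\frac{\Phi(\delta)\tau_k}{T}\Big\}.\tag{4}$$

The penalty limits the optimism granted to classes with loose targets. The vectors $w_{jkn}$ and the number $\Phi(\delta)$ are computed in advance by convex programming.

**Sunk Cost** Pulling the arm of largest index may split the horizon between equally good arms. To prevent this, we estimate the amount invested in arm $i$ by

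$$D_i(s)=sU_i(s)-\sum_{l\le s}X_{i,l}.$$

The largest investment so far sets a *tolerance* $\rho$. Among the arms whose index is within $\rho$ of the largest, the algorithm pulls the one it has pulled most.

> **Algorithm 1** `Sunk-UCB`
>
> Initialize $\rho\leftarrow0$ and $N_i\leftarrow0$ for all $i\in[K]$. For $t=1,\dots,T$:
>
> 1. Form the candidates $\mathcal C=\{i:\ U_i(N_i)\ge\max_{i'}U_{i'}(N_{i'})-\rho\}$.
> 2. Pull $I_t\in\arg\max_{i\in\mathcal C}N_i$ and set $N_{I_t}\leftarrow N_{I_t}+1$.
> 3. Set $\rho\leftarrow\max\{\rho,\ \frac KT D_{I_t}(N_{I_t})\}$.

**Regret Analysis** Suppose that the arms belong to $\mathcal F_j$, and let $r=\Phi(\delta)\tau_j$. While $\rho<9r/T$, every investment is small. Once $\rho$ reaches $9r/T$, we show that the most-pulled arm is nearly optimal and remains a candidate forever. The algorithm therefore commits in time, although it does not know $j$. The proof is in Appendix A.1.

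## 5. Regret Rates for Specific Classes

### 5.1. Bounded Cumulative Increment

**Theorem 5.1.** *Let $q\in(0,1]$, $V>0$ and $B=\max_{n\in[H]}\min\{n,V^{1/q}n^{2-1/q}\}$. Up to universal constants, the minimax regret over instances with $\Upsilon_{\boldsymbol\mu}(T,q)\le V$ lies between*

$$\min\{T,\ K+\sigma\sqrt{KT}+KB\}\qquad\text{and}\qquad\min\{T,\ K+\sigma\sqrt{KT\log T}+KB\}.$$

*In both expressions, $KB$ may be replaced by $KV^{1/(1-q)}$ if $q\le1/2$, and by $V^{1/q}K^{1/q-1}T^{2-1/q}$ if $q\ge1/2$.*

For fixed $K$, $V$ and $\sigma>0$, the exponent of $T$ is $\max\{1/2,\,2-1/q\}$. The bound (1) at the same $q$ gives $\max\{2/3,\,q\}$, which is larger for every $q<1$.

### 5.2. No Knowledge of the Payoffs

The previous result uses $q$ and $V$, whereas (1) does not. To compete without them, define

$$\Lambda_{\boldsymbol\mu}=\min_{n\in[T]}\Big\{Kn+T\max_{i}\big(\mu_i(T)-\mu_i(n)\big)\Big\}.$$

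Lemma B.4 shows that, for every $q\in(0,1]$,

$$\Lambda_{\boldsymbol\mu}\le K+K^{1-q}T^q\Upsilon_{\boldsymbol\mu}(T,q),\qquad\min\{T,\Lambda_{\boldsymbol\mu}\}\le K+3KT^q\Upsilon_{\boldsymbol\mu}(\lceil T/K\rceil,q).\tag{5}$$

**Theorem 5.2.** *(i) A policy that knows only $K,T,\sigma$ achieves, on every rising instance,*

$$R_{\boldsymbol\mu}(\pi,T)=\mathcal O\big(K^{1/3}(\sigma T)^{2/3}(\log T)^{1/3}+\Lambda_{\boldsymbol\mu}\big).$$

*(ii) Let $L\ge1$. Suppose that a policy satisfies $R_{\boldsymbol\mu}(\pi,T)\le A+LKT^q\Upsilon_{\boldsymbol\mu}(T,q)$ for all rising instances and all $q\in(0,1]$. Then $A\ge c_L\min\{T,K^{1/3}(\sigma T)^{2/3}\}$, where $c_L>0$ depends only on $L$.*

Part (i) implies (1) and improves its noise term by a factor $K^{2/3}$. Unlike `R-ed-UCB`, the policy uses the horizon. By part (ii), the new noise term is optimal up to the logarithm.

### 5.3. The Price of Adaptation

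Fix $K$ and $\sigma>0$. For $c>1$, let $\mathcal E_c$ be the class of rising curves with $\gamma_f(l)\le l^{-c}$ for all $l$, and write $\bar c=\min\{c,3/2\}$. A non-increasing function $\theta:(1,\infty)\to[1/2,1]$ is *attainable* if there are policies $\pi_T$, independent of $c$, with $R_{\mathcal E_c}(\pi_T,T)\le T^{\theta(c)+o(1)}$ for every $c>1$.

**Theorem 5.3.** *The function $\theta$ is attainable if and only if*

$$\theta(c)\ \ge\ \big(1-\theta(a)\big)\Big(\frac{a}{\bar c\,(a-1)}-1\Big)\qquad\text{for all }1<a\le c.\tag{6}$$

**Corollary 5.4.**

1. *The minimax exponent of $\mathcal E_c$ is $2-\bar c$. No sequence of policies attains it at two distinct rates in $(1,3/2]$.*
2. *The exponent $\theta(c)=\max\{1/c,2/3\}$ guaranteed by* `R-ed-UCB` *is Pareto optimal: no other attainable function is everywhere at most $\theta$.*
3. *Among attainable functions that take the value $1/2$, the smallest is $\theta(c)=(9-5\bar c)/(6-2\bar c)$.*

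Thus the $T^{2/3}$ term of `R-ed-UCB` is exactly the price of its guarantees for slowly saturating arms. The function in item 3 is better for $c>6/5$ and worse for $c<6/5$.

### 5.4. Payoffs That Need Not Saturate

Bounds based on $\Upsilon_{\boldsymbol\mu}$ are linear when the increments remain of order $1/T$. Such problems can still be learnable.

**Theorem 5.5.** *Fix $d\ge1$ and $\sigma=1$. The minimax regret for rising curves that are polynomials of degree at most $d$ is*

$$\widetilde\Theta\Big(\min\Big\{T,\ K^{\frac{2d+1}{2d+3}}\,T^{\frac{2d+2}{2d+3}}\Big\}\Big).$$

The case $d=1$ is due to Amichay and Mansour (2025). For a nonparametric example, let $\mathcal X$ consist of the mixtures of exponentials

$$f(l)=\alpha-\int_{[0,1]}x^{l-1}\,d\nu(x),\qquad\nu\ge0,\quad\nu([0,1])\le\alpha\le1,$$

with $0^0=1$. This admissible class contains both families of synthetic payoffs in the 15-arm experiments of Metelli et al. (2022), for all parameter values. After normalization, it also contains the learning curves of convergent constant-step gradient descent on convex quadratics. It imposes no convergence rate.

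**Theorem 5.6.** *For fixed $K\ge2$ and $\sigma>0$, we have $R^*_{\mathcal X}(T)=\Theta(T\log\log T/\log T)$. For $\sigma=0$, we have $R^*_{\mathcal X}(T)=\mathcal O(K\sqrt{T\log T})$.*

With noise, these curves can be extrapolated by a nearly logarithmic factor and no further. Related limits are known for analytic continuation (Trefethen, 2020), completely monotone functions (Brown and Grabovsky, 2024) and the prediction of unseen species (Orlitsky et al., 2016).

## 6. Discussion and Conclusions

Over convex classes, the regret of rising rested bandits is determined by how far a learning curve can be extrapolated and by how much it costs to warm up an arm. The same two quantities determine the cost of adaptation.

The general bounds differ by a factor of order $\sqrt{\log(mT)}$, and we do not know when it can be removed. The algorithm uses $T$ and $\sigma$. For a non-convex class, Lemma 4.3 still gives lower bounds, and any admissible class containing it gives upper bounds, but we do not claim that these match. Non-convex classes, non-concave payoffs and arms that share parameters are natural next steps.

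## A. Proofs and Derivations

Throughout, $C_f(n)=nv(f)-\sum_{l\le n}f(l)$ and $C_i=C_{\mu_i}$. By definition, the regret is the expectation of

$$\sum_{i\in[K]}\big(N_i\Delta_i+C_i(N_i)\big).\tag{7}$$

All terms are non-negative by Lemma B.1.

### A.1. Proofs of Section 4

**Proof of Lemma 4.3.** Consider an alternative in which arm $i$ has curve $g$. Every other arm has gap at least $\Delta/2$. If $N_i<n$, those arms receive at least $T/2$ pulls, so (7) is at least $T\Delta/4$. Hence $\Pr(N_i<n)\le0.1$ under the alternative.

The event $\{N_i\ge n\}$ depends only on the policy's randomness, the reward sequences of the other arms, and $X_{i,1},\dots,X_{i,n-1}$. Replacing $g$ with $f$ shifts the mean of this last Gaussian vector by at most $\sigma/2$. This changes its law by at most $1/(2\sqrt{2\pi})<0.2$ in total variation, and not at all if $\sigma=0$. Thus $\Pr(N_i\ge n)\ge0.7$ for every copy of $f$ in $\boldsymbol\mu^A$ or $\boldsymbol\mu^B$.

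For $\boldsymbol\mu^B$, the gap terms in (7) give regret at least $0.7(K-1)n\Delta/2\ge Kn\Delta/6$.

For $\boldsymbol\mu^A$, at most one arm has $N_i>T/2$. The expected number of arms with $n\le N_i\le T/2$ is therefore at least $0.7K-1\ge K/5$. By Lemmas B.1 and B.2, each contributes $C_f(N_i)\ge C_f(n)/2\ge W_f(n)/6$. ∎

**Lemma A.1.** *Let $\delta=\lambda\sigma$. With probability at least $1-1/T$, the following hold for all $i\in[K]$, $j,k\in[m]$, $n\in[H]$ and $s\in[T]$, with $A_{jkn}$ evaluated on the rewards of arm $i$:*

1. *if $\mu_i\in\mathcal F_k$, then $A_{jkn}\ge v_i$;*
2. *if $\mu_i\in\mathcal F_j$, then $A_{jkn}\le v_i+\omega_{jk}(n,\delta)$;*
3. *$\big|\sum_{l\le s}\xi_{i,l}\big|\le\delta\sqrt s/2$.*

*Proof.* For $\sigma=0$, this is immediate from the definitions. Let $\sigma>0$. The two classes intersect, so $\psi(w)\ge\delta\|w\|_2$ and $\psi$ attains its minimum. Moreover,

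$$\psi(w)=\max_{f\in\mathcal F_j,\ g\in\mathcal F_k,\ \|x\|_2\le\delta}\big\{v(g)-v(f)-\langle w,g-f-x\rangle\big\}.$$

The expression in braces is affine in $w$ and in $(f,g,x)$, and the latter ranges over a compact convex set. By the minimax theorem, we may minimize over $w$ first. This forces $g-f=x$ on the first $n-1$ coordinates, so $\min\psi=\omega_{jk}(n,\delta)$. With $w=w_{jkn}$, it follows that for $g\in\mathcal F_k$ and $f\in\mathcal F_j$,

$$A_{jkn}(g)\ge v(g)+\tfrac\delta2\|w\|_2,\qquad A_{jkn}(f)\le v(f)+\omega_{jk}(n,\delta)-\tfrac\delta2\|w\|_2 .$$

Items 1 and 2 therefore hold whenever $|\langle w,\xi_i\rangle|\le\delta\|w\|_2/2$. Including item 3, there are at most $K(m^2H+T)\le2m^2T^2$ such conditions. Each fails with probability at most $2e^{-\lambda^2/8}\le2(2mT)^{-3}$, and a union bound concludes. ∎

**Proof of Theorem 4.1.** *Lower bound.* Fix $j\le k$ and $n\in[H]$ with $\omega=\omega_{jk}(n,\sigma)>0$. Let $(f_0,g_0)$ attain $\omega$ and let $h\in\mathcal F_j$ attain $W_j(n)$. The curves $f=(f_0+h)/2\in\mathcal F_j$ and $g=(g_0+h)/2\in\mathcal F_k$ satisfy the hypotheses of Lemma 4.3, with $\Delta=\omega/2$ and $W_f(n)\ge W_j(n)/2$. So every policy has either $R_{\mathcal F_k}(\pi,T)>T\omega/80$ or

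$$R_{\mathcal F_j}(\pi,T)\ge\max\Big\{\frac{KW_j(n)}{60},\frac{Kn\omega}{12}\Big\}\ge\frac{K(n\omega+W_j(n))}{72}.$$

Dividing by the targets and maximizing over $j,k,n$ gives the first inequality.

*Rescaling.* Let $j\le k$ and let $(f,g)$ attain $\omega_{jk}(n,\lambda\sigma)$. The curve $f+(g-f)/\lambda$ belongs to $\mathcal F_k$, so $\omega_{jk}(n,\lambda\sigma)\le\lambda\omega_{jk}(n,\sigma)$. This gives the third inequality.

*Upper bound.* Let $\boldsymbol\mu\in\mathcal F_j^K$, and set $\delta=\lambda\sigma$, $r=\Phi(\delta)\tau_j$ and $\epsilon=r/T$. Taking $k=j$ and $n\in\{1,H\}$ in (3), and using (2), gives

$$r\ge K,\qquad r\ge KH\min\{1,\delta/\sqrt H\}.$$

If $\delta\ge\sqrt H$, then $r\ge T/2$ and there is nothing to prove. Otherwise $\delta\sqrt H\le r/K$. We work on the event of Lemma A.1, on which

$$\Big|\sum_{l\le s}\xi_{i,l}\Big|\le\frac r{2K}\sqrt{\frac sH}\le\frac r{4K}\Big(1+\frac sH\Big)\le\frac r{4K}+\frac{s\epsilon}2.\tag{8}$$

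*Step 1: accuracy of the indices.* Let $n_0$ be the largest integer in $\{0,\dots,H-1\}$ with $KW_j(n_0)\le r$. We claim that

$$U_i(s)\ge v_i-\epsilon\quad\text{for all }s,\tag{9}$$

$$U_i(n-1)\le v_i+\frac r{Kn}\quad\text{for }n\in[H],\tag{10}$$

$$U_i(s)\le v_i+2\epsilon\quad\text{for }s\ge n_0.\tag{11}$$

Choosing $k=j$ in (4) proves (9). For the other two, the $n$-th term of the outer minimum in (4) is at most

$$v_i+\max_k\{\omega_{jk}(n,\delta)-\Phi(\delta)\tau_k/T\}.$$

Consider a maximizing $k$. If $k>j$, apply (3) to the pair $(j,k)$. If $k\le j$, use $\omega_{jk}\le\omega_{jj}$ and apply (3) to $(j,j)$. In both cases, one of the following holds:

- the term is at most $v_i+\epsilon$;
- the term is at most $v_i+r/(Kn)$, and $KW_j(n)\le r$.

Since $\epsilon\le r/(Kn)$, we obtain (10). Now take $n=n_0+1$. If $n<H$, the second case contradicts the choice of $n_0$. If $n=H$, then $r/(Kn)\le2\epsilon$. Since $U_i$ is non-increasing, (11) follows.

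*Step 2: mature arms.* Call an arm *mature* once it has been pulled $n_0+1$ times. We have

$$D_i(s)=s\big(U_i(s)-v_i\big)+C_i(s)-\sum_{l\le s}\xi_{i,l}.\tag{12}$$

For $s\le n_0$, each of the three terms is at most $r/K$, by (10), by $C_i(s)\le W_j(n_0)$, and by the first inequality in (8). Hence $\rho\le3\epsilon$ while no arm is mature.

Suppose that arm $i$ receives its $(n_0+1)$-th pull in a round with tolerance $\rho_i$. By (9) and (11), its index falls by at most $3\epsilon$ afterwards, and the largest index never increases. Therefore:

$$\text{arm }i\text{ is a candidate in every later round with }\rho\ge\rho_i+3\epsilon.\tag{13}$$

The first arm to mature has $\rho_i\le3\epsilon$, and the algorithm prefers any mature candidate to an immature one. By (13), an immature arm can be pulled only when $\rho<6\epsilon$. In particular, $\rho_i<6\epsilon$ for every arm that matures.

*Step 3: the gaps.* When an immature arm is pulled, its index is at least $v^*-7\epsilon$, by Step 2 and by (9) for an optimal arm. From now on, $N_i$ denotes the final count. If arm $i$ matures, then (11) at its $(n_0+1)$-th pull gives $\Delta_i\le9\epsilon$. If $1\le N_i\le n_0$, then (10) at its last pull gives $\Delta_i\le7\epsilon+r/(KN_i)$. Summing,

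$$\sum_iN_i\Delta_i\le9\epsilon T+r=10r.$$

*Step 4: commitment.* In a round with $\rho\ge9\epsilon$, some arm is mature, and all mature arms are candidates by (13). So the algorithm pulls an arm with the largest count. That arm then has the unique largest count. Since $\rho$ never decreases, it is pulled in all remaining rounds.

Let $a$ be this arm. If no round has $\rho\ge9\epsilon$, let $a$ be an arm with the largest final count. In both cases, for every $i\ne a$ with $N_i\ge1$, we have $N_i\le T/2$, and both $i$ and $a$ receive their $N_i$-th pull in a round with $\rho<9\epsilon$. Thus $D_b(N_i-1)<9r/K$ for $b\in\{i,a\}$. By (12), (9), (8) and $r/K\ge1$,

$$C_b(N_i)\le C_b(N_i-1)+1\le\frac{11r}K+2\epsilon N_i,\qquad b\in\{i,a\}.\tag{14}$$

*Step 5: conclusion.* By Lemmas B.1 and B.2,

$$C_a(N_a)\le\sum_{i\ne a}N_i\big(\mu_a(T)-v_a\big)\le2\sum_{i\ne a}C_a(N_i).$$

With (14), this gives $\sum_iC_i(N_i)\le3(11r+2r)=39r$. So (7) is at most $49r$ on the event of Lemma A.1. The complementary event adds at most $1\le r$ to the expected regret. ∎

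### A.2. Proofs of Section 5

**Proof of Theorem 5.1.** *Upper bound.* Let $f$ be an arm of an instance with $\Upsilon_{\boldsymbol\mu}(T,q)\le V$. Its increments are non-increasing, so $\gamma_f(l)\le(V/l)^{1/q}$. With $x_l=\min\{l,H\}$, we have $W_f(H)=\sum_{l<T}x_l\gamma_f(l)$.

The terms with $x_l\le B$ sum to at most $B$. If $x_l>B$, the definition of $B$ forces $V^{1/q}x_l^{2-1/q}\le B$, and hence

$$x_l\gamma_f(l)^{1-q}\le x_l(V/x_l)^{(1-q)/q}\le B/V.$$

These terms sum to at most $(B/V)\sum_l\gamma_f(l)^q\le B$. So all arms lie in the admissible class $\mathcal F=\{f:W_f(H)\le2B\}$.

Let $2\le n\le H$ and $p=n-1$, and let $(f,g)$ attain $\omega_{\mathcal F,\mathcal F}(n,\delta)$. By monotonicity and the Cauchy–Schwarz inequality,

$$p\,(v(g)-v(f))\le p\,g(T)-\sum_{l\le p}f(l)\le W_g(p)+\delta\sqrt p .$$

Thus $n\omega_{\mathcal F,\mathcal F}(n,\delta)\le1+4B+2\delta\sqrt H$ for all $n\in[H]$. This gives $\Psi(\delta)\le K(1+6B+2\delta\sqrt H)$, and Corollary 4.2 applies.

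*Lower bound.* Corollary 4.2 for the constant curves, together with (2), gives $\Omega(\min\{T,K+\sigma\sqrt{KT}\})$. It remains to prove $\Omega(KB)$ when $B>1$. Let $n\ge2$ attain $B$, and set $s=B/n^2$ and $p=\lfloor n/2\rfloor$. Define

$$g(l)=s(\min\{l,n\}-1),\qquad f(l)=s(\min\{l,p\}-1).$$

These are rising curves that agree on $[p]$, and $\Delta\ge sn/4=B/(4n)$. Every instance made of $f$, $g$ and constants has $\Upsilon_{\boldsymbol\mu}(T,q)\le ns^q\le V$. Lemma 4.3, with $p+1$ in place of $n$, gives regret at least $\min\{T\Delta/40,\,K(p+1)\Delta/6\}\ge KB/160$.

*Evaluating $B$.* For $q\ge1/2$, the maximum is attained at $n=H$. For $q\le1/2$, the minimum in the definition of $B$ equals $n$ when $n\le V^{1/(1-q)}$ and never exceeds $V^{1/(1-q)}$. ∎

**Proof of Theorem 5.2.** (i) Take $m=T$, $\delta=\lambda\sigma$, $b=(\delta T/K)^{2/3}$, and

$$\mathcal F_j=\{f\text{ rising}:\ f(T)-f(j)\le Kj/T\},\qquad\tau_j=K(j+b).$$

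These classes are admissible and nested. Fix $j\le k$ and $n\in[H]$, and let $p=2\lceil j+b\rceil\le4(j+b)$. If $n\le4p$, the second term in (3) is at most $2Kn/\tau_j\le32$.

Let $n>4p$, and let $(f,g)$ attain $\omega_{jk}(n,\delta)$. By concavity, $\gamma_f(p)\le(f(p)-f(j))/(p-j)\le K/T$. The choice of $p$ gives $2\delta p^{-3/2}\le K/T$ and $\delta/\sqrt p\le Kb/T$. Splitting the sums at $j$ and at $k$, respectively,

$$W_f(4p)\le j+Kj\le2Kj,\qquad\sum_{l<T}\min\{\gamma_g(l),2K/T\}\le3Kk/T .$$

Lemma B.3 yields $T\omega_{jk}(n,\delta)\le K(b+2j+3k)\le5\tau_k$. Hence $\Phi(\delta)\le32$, and the regret on $\mathcal F_j$ is $\mathcal O(Kj+Kb)$. Every instance lies in $\mathcal F_j^K$ for $j=\min\{T,\lceil\Lambda_{\boldsymbol\mu}/K\rceil\}$, and this $j$ satisfies $Kj\le2\Lambda_{\boldsymbol\mu}$.

(ii) We may assume $\sigma>0$ and $A\le T/200$. Let $M=\lfloor T/(200LK)\rfloor$. If $M=0$, the constant curves already give $A\ge K/80\ge T/(16000L)$.

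Otherwise, take $f=0$, $g(l)=\min\{1,(l-1)/M\}$ and $n=\min\{H,\lceil(\sigma M/2)^{2/3}\rceil\}$. Then $\Delta\ge1/2$ and $\sum_{l<n}g(l)^2\le(n-1)^3/M^2\le\sigma^2/4$. The alternatives of Lemma 4.3 have $\Upsilon_{\boldsymbol\mu}(T,q)=M^{1-q}$. Letting $q\to0$, their regret is at most $A+LKM\le T/100\le T\Delta/40$. The instance $\boldsymbol\mu^B$ is stationary, so $A\ge Kn/12$. The claim follows from $M\ge T/(400LK)$. ∎

**Proof of Theorem 5.3.** For $1<a\le c$, put $\beta=\bar c(a-1)/a$. Condition (6) reads $\theta(c)\ge(1-\theta(a))(1/\beta-1)$. It holds automatically when $\beta\ge1/2$, because $\theta\ge1/2$. Constants below may depend on $a,c,K,\sigma$.

*Sufficiency.* Let $\beta'=\min\{\beta,1/2\}$, and note that $\beta'\le\bar c-1$. Summing the increments gives

$$W_{\mathcal E_c}(n)=\mathcal O(n^{2-\bar c})=\mathcal O(n^{1-\beta'}).$$

For $s>0$, comparison with an integral gives $\sum_{l\ge1}\min\{l^{-a},s\}\le\frac a{a-1}s^{1-1/a}$. For $n\ge5$, apply Lemma B.3 with $p=\lfloor(n-1)/4\rfloor$, taking $s=p^{-c}+2\sigma p^{-3/2}=\mathcal O(n^{-\bar c})$. We obtain

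$$\omega_{\mathcal E_c,\mathcal E_a}(n,\sigma)=\mathcal O\big(n^{-1/2}+n^{1-\bar c}+n^{-\beta}\big)=\mathcal O(n^{-\beta'}),$$

which is trivial for $n\le4$. Give the class $\mathcal E_c$ the target $T^{\theta(c)}$. A minimum is at most a weighted geometric mean, so the corresponding term of (3) is of order at most

$$\min\big\{T^{1-\theta(a)}n^{-\beta'},\ T^{-\theta(c)}n^{1-\beta'}\big\}\le T^{(1-\theta(a))(1-\beta')-\beta'\theta(c)}\le1 .$$

Thus, for any finite set of rates, $\Phi(\sigma)$ is bounded independently of $T$.

Enumerate a countable dense subset of $(1,\infty)$ that contains all discontinuities of $\theta$. At horizon $T$, apply Theorem 4.1 to its first $m(T)$ elements, where $m(T)\to\infty$ slowly enough that $\lambda\Phi(\sigma)=T^{o(1)}$. This attains $\theta$ on the subset. Any other $c$ is a continuity point of $\theta$, and $\mathcal E_c\subseteq\mathcal E_a$ for $a<c$. Letting $a\uparrow c$ within the subset completes this direction.

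*Necessity.* We may assume $a\le3/2$, since otherwise $\beta>1/2$. We may also assume $\theta(a)<1$. Choose $0<x<\min\{a/\bar c,\,(1-\theta(a))/\beta\}$ and set

$$n=\lfloor T^x\rfloor,\qquad M=\lceil2n^{\bar c/a}\rceil,\qquad s=\min\{3^{-a},\sigma/2\}\,n^{-\bar c}.$$

For large $T$, we have $n\le H$ and $2n\le M\le T/2$. Since $s\le M^{-a}$, the curve $g(l)=s(\min\{l,M\}-1)$ lies in $\mathcal E_a$. Let $f(l)=s(\min\{l,n\}-1)$ if $c\le3/2$, and $f=0$ otherwise. In both cases $f\in\mathcal E_c$, $\sum_{l<n}(g(l)-f(l))^2\le\sigma^2/4$, and $\Delta\ge sM/4=\Omega(n^{-\beta})$.

Since $1-\beta x>\theta(a)$, the regret on $\mathcal E_a$ is eventually below $T\Delta/40$. Lemma 4.3 then gives regret $\Omega(n^{1-\beta})$ on $\mathcal E_c$. Letting $x$ increase to its limit,

$$\theta(c)\ge(1-\beta)\min\{a/\bar c,\ (1-\theta(a))/\beta\}.\tag{15}$$

First take $c=a$, so that $\beta=a-1$. If $\theta(a)<2-a$, the minimum in (15) equals $1$, and (15) gives the contradiction $\theta(a)\ge2-a$. Hence $\theta(a)\ge2-a$. For general $c$, this implies $(1-\theta(a))/\beta\le a/\bar c$, so (15) becomes (6). ∎

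**Proof of Corollary 5.4.** (1) For the single class $\mathcal E_c$, the sufficiency argument gives $\Psi(\sigma)=\mathcal O(T^{2-\bar c})$. The necessity argument with $a=c$ gives the matching exponent for $c\le3/2$, and the constant curves give it for $c>3/2$. That argument involves only $\mathcal E_a$ and $\mathcal E_c$. If $\theta(a)=2-a$ and $a<c\le3/2$, it gives $\theta(c)\ge2-c+(c-1)(1-a/c)>2-c$.

(2) The function $1/\bar c$ satisfies (6). If an attainable $\theta$ is everywhere at most this function, then (6) gives $\theta(c)\ge1/\bar c-(a-1)/a$ for $a$ close to $1$. Let $a\downarrow1$.

(3) If $\theta(c)=1/2$, then $c\ge3/2$, and (6) forces $1-\theta(a)\le3(a-1)/(6-2a)$ for $a\le3/2$. This is the stated lower bound. For the stated function and $a\le\bar c$, the right side of (6) equals

$$\frac32\cdot\frac{1-a(1-1/\bar c)}{3-a}.$$

This is non-decreasing in $a$, because $1-1/\bar c\le1/3$. At $a=\bar c$, it equals $(6-3\bar c)/(6-2\bar c)\le\theta(c)$. For $a>3/2$, (6) is automatic. ∎

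**Proof of Theorem 5.5.** The class is admissible, and the curve $l/T$ shows that $n/2\le W(n)\le n$ for $n\le H$. We claim that $\omega(n,1)=\Theta(\min\{1,T^dn^{-d-1/2}\})$, with constants depending on $d$.

For the upper bound, we may assume $n\ge d+2$. Write $(g-f)(l)=\sum_{k=0}^d\alpha_k(l/n)^k$. The Gram matrices $\big(\frac1n\sum_{l<n}(l/n)^{k+k'}\big)_{k,k'}$ are positive definite and converge to the Hilbert matrix. Their least eigenvalues are therefore bounded away from zero. So $\alpha_k=\mathcal O(n^{-1/2})$, and $|g-f|=\mathcal O(T^dn^{-d-1/2})$ on $[T]$.

For the lower bound, write $x=l/T$ and $\kappa=\min\{1/(4d^2),T^dn^{-d-1/2}\}$. Take $f=0$ if $d=1$, and $f=x/2-x^2/8$ otherwise. Then $g=f+\kappa x^d$ is rising, $\sum_{l<n}(g(l)-f(l))^2\le1$, and $v(g)-v(f)\ge\kappa/(d+1)$.

Hence $\Psi(1)$ has the order of $\max_{n\in[H]}\min\{T^{d+1}n^{-d-1/2},Kn\}$, which is of order $K\min\{H,(T^{d+1}/K)^{2/(2d+3)}\}$. Apply Corollary 4.2. ∎

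**Proof of Theorem 5.6.** Write $\omega=\omega_{\mathcal X,\mathcal X}$. Since $\omega$ is non-increasing in $n$, for any $n\in[T]$,

$$\Psi(\delta)\le\max\{2Kn,\ T\omega(n,\delta)\}.\tag{16}$$

*Upper bound for $\sigma>0$.* Let $\delta=5\sigma\sqrt{\log(2T)}$ and $\sqrt T\le n\le T$, with $T$ large. Let $(f,g)$ attain $\omega(n,\delta)$, with parameters $(\alpha_f,\nu_f)$ and $(\alpha_g,\nu_g)$. The function

$$G(z)=\alpha_g-\alpha_f-\int_{(0,1]}x^z\,d(\nu_g-\nu_f)(x)$$

is analytic and bounded by $3$ on $\{\Re z>0\}$, and $G(l-1)=g(l)-f(l)$ for $l\ge2$.

Let $I=[n/4,n/2]$ and $\eta=\max_I|G|$. Cauchy's estimate gives $|G'|\le12/n$ on $I$, so $|G|\ge\eta/2$ on a subinterval of length $\eta n/24$. If $\eta\ge48/n$, this subinterval contains at least $\eta n/48$ integers, which implies $\eta^3n/192\le\delta^2$. In either case, $\eta\le T^{-1/7}$.

We propagate this bound with the Green potential

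$$P(z)=\frac1n\int_I\log\Big|\frac{z+y}{z-y}\Big|\,dy .$$

It is continuous on the closed right half-plane, harmonic in the interior off $I$, and zero on the imaginary axis and at infinity. It depends only on $z/n$, so it is bounded by a universal constant $P_0$. The function $\log(|G|/3)+P\log T/(7P_0)$ is subharmonic off $I$, with non-positive upper limits at $I$, at the imaginary axis and at infinity. By the maximum principle, it is non-positive.

For real $z\in[n,T]$, we have $P(z)\ge\frac1n\int_I\frac{2y}z\,dy\ge\frac{3n}{16T}$. Bounding the first $n$ differences $g(l)-f(l)$ by $1$, we obtain, for a universal $c_0>0$,

$$\omega(n,\delta)\le n/T+3\exp(-c_0\,n\log T/T).$$

Take $n=\lceil T\log\log T/(c_0\log T)\rceil$ in (16).

*Lower bound for $\sigma>0$.* Let $p=2\log T$ and $n=\lfloor T\log p/(8p)\rfloor$, so that $n\in[H]$ for large $T$. The Bessel function $J_1$ satisfies $|J_1|\le1$. Integrating its power series term by term gives $\int_0^\infty J_1(u)e^{-su^2}du=1-e^{-1/(4s)}$ for $s>0$. Hence

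$$E(l):=\exp\Big(-\frac{pn}{l-1+n}\Big)=1-\int_0^\infty\big(e^{-u^2/(4pn)}\big)^{l-1}J_1(u)\,e^{-u^2/(4p)}\,du .$$

Thus $E(l)=1-\int x^{l-1}d(\nu_+-\nu_-)$ for non-negative measures $\nu_\pm$ on $[0,1]$, each of mass at most $\sqrt{\pi p}$. With $Z=1+\sqrt{\pi p}$, the curves

$$g(l)=1-\frac1Z\int x^{l-1}d\nu_+,\qquad f(l)=1-\frac1Z-\frac1Z\int x^{l-1}d\nu_-$$

belong to $\mathcal X$, and $g-f=E/Z$. For $l<n$, we have $E(l)\le e^{-p/2}=1/T$, so the pair is feasible for $\omega(n,\sigma)$ when $T$ is large. For $l\ge T/2$, we have $E(l)\ge e^{-2pn/T}\ge p^{-1/4}$. Therefore $T\omega(n,\sigma)\ge Tp^{-1/4}/(2Z)\ge n$ for large $T$. The curve $1-e^{-(l-1)/T}$ shows that $W_{\mathcal X}(n)=\Omega(n)$. So $\Psi(\sigma)=\Omega(n)$, as required.

*Upper bound for $\sigma=0$.* For positive integers $s$ and $d$, some polynomial of degree at most $d$ approximates $x^s$ on $[-1,1]$ within $2e^{-d^2/(2s)}$ (Sachdeva and Vishnoi, 2014, Theorem 3.3). For $f,g\in\mathcal X$, we can write $(g-f)(l)=\int x^{l-1}d\nu$ with a signed measure $\nu$ of total variation at most $3$, placing the constant at $x=1$. If $f(l)=g(l)$ for $l<n$, then $\nu$ annihilates polynomials of degree at most $n-2$. Hence $\omega(n,0)\le6e^{-(n-2)^2/(2T)}$ for $n\ge3$. Take $n=2+\lceil\sqrt{2T\log T}\rceil$ in (16). The claim is trivial if this exceeds $T$. ∎

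## B. Technical Lemmas

**Lemma B.1.** *For a rising curve $f$ and $0\le n\le T$, we have $0\le C_f(n)\le W_f(n)$ and $C_f(T-n)\le n(f(T)-v(f))$. If $n\le N\le T/2$, then $C_f(N)\ge C_f(n)/2$.*

*Proof.* The function $C_f$ is concave and vanishes at $0$ and $T$. So it is non-negative, and $C_f(N)\ge\frac{T-N}{T-n}C_f(n)$. The other claims follow from $v(f)\le f(T)$ and $C_f(T-n)=\sum_{l>T-n}(f(l)-v(f))$. ∎

**Lemma B.2.** *For a rising curve $f$ and $1\le n\le T/2$, we have $n(f(T)-v(f))\le2C_f(n)$ and $W_f(n)\le3C_f(n)$.*

*Proof.* Since $W_f(n)=C_f(n)+n(f(T)-v(f))$, both claims are equivalent to

$$W_f(n)/n\ge\tfrac32\big(f(T)-v(f)\big).$$

This inequality is linear in $f$. A rising curve is a constant plus a non-negative combination of the ramps $\min\{l,s\}$ with $2\le s\le T$, so it suffices to check one ramp. The right side is then $3s(s-1)/(4T)$.

If $s\le n$, the left side is $s(s-1)/(2n)\ge s(s-1)/T$. If $s>n$, the left side is $s-(n+1)/2$. When $s-1\le T/2$, this is at least $s/2$, while the right side is at most $3s/8$. Otherwise $x=(s-\frac12)/T\in[\frac12,1]$, and the left side is at least $T(x-\frac14)\ge\frac34Tx^2\ge3s(s-1)/(4T)$. ∎

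**Lemma B.3.** *Let $f,g$ be rising curves with $\sum_{l<n}(g(l)-f(l))^2\le\delta^2$, and let $p\ge1$ be an integer with $4p<n\le T$. Then*

$$v(g)-v(f)\le\frac\delta{\sqrt p}+\frac{W_f(4p)}T+\sum_{l<T}\min\big\{\gamma_g(l),\ \gamma_f(p)+2\delta p^{-3/2}\big\}.$$

*Proof.* There are integers $l_1\in(p,2p]$ and $l_2\in(3p,4p]$ at which $|g-f|\le\delta/\sqrt p$. By concavity, for $l\ge l_2$,

$$\gamma_g(l)\le\frac{g(l_2)-g(l_1)}{l_2-l_1}\le\gamma_f(p)+2\delta p^{-3/2}.$$

Combine this with $v(g)\le g(l_2)+\sum_{l_2\le l<T}\gamma_g(l)$ and $v(f)\ge f(l_2)-W_f(4p)/T$. ∎

**Lemma B.4.** *The inequalities (5) hold.*

*Proof.* The function $\Gamma(l)=\max_i\gamma_{\mu_i}(l)$ is non-increasing. In the definition of $\Lambda_{\boldsymbol\mu}$, take the first $n$ with $\Gamma(n)\le K/T$, or $n=T$ if there is none. This gives

$$\Lambda_{\boldsymbol\mu}\le K+\sum_{l<T}\min\{K,T\Gamma(l)\}.$$

The first inequality follows from $\min\{K,y\}\le K^{1-q}y^q$.

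The second is trivial if $T=K$, so let $M=\lceil T/K\rceil\ge2$. If $T\Gamma(M-1)\ge1$, its right side is at least $KM\ge T$. Otherwise, the terms with $l<M$ sum to at most $KT^q\Upsilon_{\boldsymbol\mu}(M,q)$. The remaining terms sum to at most

$$T\cdot T\Gamma(M-1)\le2K(M-1)\big(T\Gamma(M-1)\big)^q\le2KT^q\Upsilon_{\boldsymbol\mu}(M,q).\qquad∎$$
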